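\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\e}{{\bf e}}
\newcommand{\cP}{{\cal P}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An infeasible interior-point algorithm that solves convex programs
with few nonlinear variables in the current matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers convex programs with $n$ nonnegative variables and linear
equality constraints, in which the nonlinear parts of the objective and of the
constraints depend on $k$ linear forms. The nonlinear functions are only assumed
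to be convex and Lipschitz, and they are accessed through values and
subgradients. Given a bound on the size of an optimal solution, a deterministic
infeasible interior-point algorithm finds an $\epsilon$-feasible and
$\epsilon$-optimal point with $\tO(\sqrt n)$ primal-dual iterations, $\tO(k)$
evaluations of the nonlinear functions, and $\tO(n^{\omega}+k^3)$ real arithmetic
operations. Here one may take $\omega=2.372$, and $\tO$ hides powers of the
logarithms of $n$, $1/\epsilon$, and the scale parameters. Up to such factors,
the number of evaluations is optimal, and for $k\le n^{0.79}$ the arithmetic cost
equals the best known cost of dense linear programming. Earlier methods give
$\tO(\min\{n^3,kn^{\omega}\})$ operations.

\vspace{0.2in}
\noindent
{\bf keywords:} Infeasible interior-point algorithm; Convex optimization;
Cutting planes; Polynomial complexity

\vspace{0.1in}
\noindent
{MSC class: 90C51 90C25 68Q25}
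\end{abstract}

\section{Introduction}

Interior-point methods solve a linear program (LP) with $n$ variables in
$\tO(\sqrt n)$ iterations. The iterations can share their linear algebra, so that
the whole computation costs $\tO(n^{\omega})$ operations, the current cost of
multiplying two $n\times n$ matrices \cite{cls21,brand20}; see also
\cite{truly26}. It has long been a goal to retain this efficiency when convex
nonlinear terms are added to the problem.

The known extensions need extra structure, such as a scaled Lipschitz condition
\cite{kz93} or a computable self-concordant barrier \cite{nn94}. Matrix
multiplication time is known when the nonlinear terms act on blocks of constant
size with such barriers \cite{lsz19}. Under smoothness or Lipschitz assumptions
alone, recent barrier methods have bounds that grow as a power of $1/\epsilon$
\cite{gm23,hh26}.

Yang \cite{yang22} asked for a polynomial infeasible interior-point algorithm for
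a general smooth convex objective, and left convex nonlinear constraints as a
further problem. That paper states a bound of $O(n^{1.5}\log(1/\epsilon))$
iterations. However, its dual residual uses $\nabla^2f(x)x$ in place of
$\nabla f(x)$, so a small residual does not certify optimality. For instance, its
Example 6 returns $(4.9924,4.9924)$, although $(3,1)$ is feasible and has a
smaller objective value. We take the question from \cite{yang22}, but none of its
results.

For general convex functions, polynomial bounds come from cutting-plane methods.
Suppose that the nonlinear terms depend on $k$ linear forms. One may apply a
cutting-plane method to all variables, which takes $\tO(n)$ subgradients and
$\tO(n^3)$ operations \cite{lsw15,jlsw20}. One may instead apply it to the $k$
nonlinear variables and solve an LP at each step, as in Benders decomposition
\cite{geoffrion72}. This takes $\tO(k)$ subgradients and $\tO(kn^{\omega})$
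operations. Warm starts are used in practice to reduce the cost of such sequences
of LPs \cite{mt92,gondzio98}. Dong et al.\ \cite{dong22} combine interior-point
and cutting-plane ideas to minimize sums of nonsmooth functions with a nearly
linear number of subgradients, but not in matrix multiplication time.

In this paper we show that the costs of the linear and the nonlinear parts add.
We allow a convex Lipschitz objective and convex Lipschitz constraints, and we
assume that a bound on an optimal solution is known. The algorithm finds an
$\epsilon$-feasible and $\epsilon$-optimal point with
\[
\tO(\sqrt n)\ \mbox{iterations},\qquad
\tO(k)\ \mbox{subgradients},\qquad
\tO(n^{\omega}+k^3)\ \mbox{arithmetic operations}.
\]
It needs no smoothness, no barrier for the nonlinear terms, and no feasible
starting point. At high accuracy, $\Omega(k\log(1/\epsilon))$ subgradients are
necessary \cite{ny83}. The arithmetic cost is that of one LP in $n$ variables
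plus one cutting-plane computation in $k$ variables. For example, when
$k=n^{3/4}$, the best bound known to us drops from $\tO(n^3)$ to
$\tO(n^{2.372})$.

The main idea is to let the cutting-plane method propose targets for the
right-hand side of the LP, and never to solve the LP for any of them. As in other
infeasible methods \cite{kmm93,yang22}, a step removes only a fraction of the
residual. Hence the LP iterate follows an average of the targets, and this
average satisfies the nonlinear constraints by convexity. A single dual potential
increases with every cut and with the squared speed of the LP iterate. It bounds
the number of cuts by $\tO(k)$ and the length of the whole LP trajectory by
$\tO(\sqrt n)$, however far the targets jump.

Several components come from earlier work. The rule for deleting cuts and the
determinant argument that supports it are adapted from Atkinson and Vaidya
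\cite{av95}. The hyperbolic-cosine centering and the delayed matrix updates come
from \cite{cls21,lsz19,brand20}, and we use the dyadic schedule of \cite{lv21}.
The dual step is related to the proximal method of multipliers \cite{rock76}. Our
contribution is the coupling of the two methods and its analysis.

Section~\ref{sec:problem} states the problem and reduces it to a feasibility
problem. Section~\ref{sec:algorithm} presents the algorithm, and
Section~\ref{sec:convergence} bounds its numbers of iterations and cuts.
Section~\ref{sec:implementation} gives the implementation and proves the main
result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

We write $\e$ for a vector of ones, $X$ for the diagonal matrix of a vector $x$,
and $x\circ s$ for the componentwise product. Quotients and scalar functions of
vectors are also taken componentwise. The norm $\|\cdot\|$ is Euclidean, and
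$\|v\|_H=(v^{\T}Hv)^{1/2}$. We count operations on real numbers, including square
roots, logarithms, and exponentials. We fix a constant $\omega\le 2.5$ that is
larger than both $2.35$ and the exponent of matrix multiplication. By
\cite{alman25}, $\omega=2.372$ is allowed.

The problem is
\begin{equation}\label{CP}
\begin{array}{rcl}
\min &:& c^{\T}x+f(Fx)\\
\mbox{s.t.} &:& Ax=b,\quad x\ge0,\quad g(Fx)\le0,
\end{array}
\end{equation}
where $x\in\R^n$, $F\in\R^{k\times n}$, and $1\le k\le n$. Several nonlinear
constraints are represented by their maximum $g$, and linear inequalities by
slack variables. The optimal value is denoted by $f^*$.

\vspace{0.05in}\noindent
{\bf Assumptions:}
\begin{itemize}
\item[(A1)] The matrix $A$ has full row rank, the entries of $A,b,c,F$ lie in
$[-1,1]$, and (\ref{CP}) has an optimal solution $x^*$ with $\e^{\T}x^*\le1$.
\item[(A2)] On $[-2,2]^k$, the functions $f$ and $g$ are convex and
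$\Lambda$-Lipschitz with respect to $\|\cdot\|_\infty$, for a known
$\Lambda\ge1$. An {\it evaluation} returns their values and one subgradient of
each at a point of this cube.
\end{itemize}
Once a bound on an optimal solution is known, the normalization in (A1) is a
rescaling. The scale factors change only $\Lambda$ and $\epsilon$, which enter
our bounds through their logarithms. For $\epsilon\in(0,1/2]$, we call $x\ge0$ an
{\it $\epsilon$-solution} if
\[
\|Ax-b\|_\infty\le\epsilon,\qquad g(Fx)\le\epsilon,\qquad
c^{\T}x+f(Fx)\le f^*+\epsilon .
\]

The algorithm is stated for a feasibility problem, for which we reuse the letters
$A$, $n$, and $k$. Given $\cP=\{x\in\R^n: Ax=A\e,\ x\ge0\}$, a matrix
$P\in\R^{k\times n}$ with $k\le n$, a convex set $K\subseteq[-2,2]^k$, and
$\rho\in(0,1/2]$,
\begin{equation}\label{FP}
\mbox{find } x\in\cP \mbox{ such that } \|Px-w\|_\infty\le\rho
\mbox{ for some } w\in K .
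\end{equation}

\noindent
{\bf Assumptions:}
\begin{itemize}
\item[(B1)] The matrix $A$ has full row rank, and every $x\in\cP$ satisfies
$\e^{\T}x=n$ and $\|Px\|_\infty\le1$.
\item[(B2)] Given $w\in[-2,2]^k$, an oracle confirms that $w\in K$ or, if
$w\notin K$, returns a unit vector $a$ with $a^{\T}w'\ge a^{\T}w$ for all
$w'\in K$.
\item[(B3)] The set $K\cap P\cP$ contains a Euclidean ball of radius $\rho$.
\end{itemize}
A {\it solver} for (\ref{FP}) is an algorithm which, under (B1) and (B2), returns
a solution or reports failure, and which does not fail when (B3) holds.

\begin{proposition}\label{prop:reduction}
Under (A1) and (A2), an $\epsilon$-solution of (\ref{CP}) can be found with
$O(\log(n\Lambda/\epsilon))$ calls to a solver for (\ref{FP}). These calls have
dimensions $n'=n+k+4$ and $k'=k+2$, and
$\log(1/\rho)=O(\log(n\Lambda/\epsilon))$. Each oracle call needs one evaluation.
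\end{proposition}
\begin{proof}
Let $\eta=\epsilon/(8n'\Lambda)$ and $\rho=(\eta/n')^2$. Consider the polytope of
all $\pi=(x,x_0,\xi,\zeta)\in\R^n\times\R\times\R\times\R^{k'}$ with
\[
\pi\ge0,\qquad \e^{\T}\pi=1,\qquad Ax+\xi(n'b-A\e)=b,
\]
and the map $P\pi=(Fx,c^{\T}x,\xi)+\eta\zeta$. The polytope contains $\e/n'$, and
$\|P\pi\|_\infty\le1$ on it. Thus (B1) holds in the variable $n'\pi$. For a level
$\alpha$, define
\[
K_\alpha=\{(z,t,\xi)\in[-2,2]^{k'}:\ t+f(z)\le\alpha,\ \
g(z)\le2\Lambda\eta,\ \ \xi\le2\eta\}.
\]
A subgradient of a violated constraint gives the oracle in (B2).

We claim that (B3) holds if $\alpha\ge f^*+4\Lambda\eta$. Let
$\pi^*=(x^*,0,0,0)$. For $\|d\|\le1/n'^2$, obtain $\pi(d)$ from $\e/n'$ by adding
$d$ to $\zeta$ and subtracting $\e^{\T}d$ from $x_0$. The points
$(1-\eta)\pi^*+\eta\pi(d)$ lie in the polytope, and their images form a ball of
radius $\rho$. Each image is within $2\eta$ of $P\pi^*$ in the maximum norm, so
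it belongs to $K_\alpha$. This proves the claim.

Conversely, suppose that the solver returns $\pi$ at level $\alpha$. Then
$(Fx,c^{\T}x,\xi)$ is within $2\eta$ of $K_\alpha$. Hence $\xi\le4\eta$ and
\[
\|Ax-b\|_\infty\le 8n'\eta,\qquad g(Fx)\le4\Lambda\eta,\qquad
c^{\T}x+f(Fx)\le\alpha+4\Lambda\eta .
\]
Apply bisection to $[f(0)-2\Lambda,f(0)+3\Lambda]$ until the interval has length
at most $\Lambda\eta$. The solver always succeeds at the upper end, and the lower
end stays below $f^*+4\Lambda\eta$. The point returned at the final upper end has
objective value at most $f^*+9\Lambda\eta$, so it is an $\epsilon$-solution.
\end{proof}

From now until Theorem~\ref{thm:main} we consider (\ref{FP}). Put $N=n/\rho$ and
$L=\log N$, and let $\tO$ hide fixed powers of $L$. By decreasing $\rho$, we may
assume that $N$ exceeds a sufficiently large absolute constant.

\section{The interior-point algorithm with moving targets}\label{sec:algorithm}

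The algorithm maintains a primal-dual pair $x,s>0$ for the linear part, a point
$z\in\R^k$ for the nonlinear part, and a multiplier $y\in\R^k$ for the equation
$Px=z$. This equation is not enforced. The parameters are
\[
\kappa=\frac nk,\qquad \lambda=10^3\log(4n),\qquad r=\frac1{2\lambda},\qquad
\bar\delta=\frac1{4\sqrt n},\qquad \beta=N^{-7}.
\]

\subsection{The nonlinear part}

We keep a list of $m$ {\it cuts} $t_i(z)=a_i^{\T}z-\gamma_i\ge0$, with
$\|a_i\|=1$, which are valid for $K$. Each cut has a {\it reference slack}
$\tau_i>0$. The list always contains the $2k$ facets of $[-2,2]^k$, with
$\tau_i=4$. Define
\[
\Phi(z)=\frac{y^{\T}z}{\kappa}
+\sum_{i=1}^m\Big(\frac13-\log\frac{t_i(z)}{\tau_i}\Big),\qquad
H=\sum_{i=1}^m\frac{a_ia_i^{\T}}{t_i(z)^2},\qquad
\bar H=\sum_{i=1}^m\frac{a_ia_i^{\T}}{\bar t_i^{\,2}},
\]
where $\bar t$ is any vector with
\begin{equation}\label{approxT}
\|\log\bar t-\log t(z)\|_\infty\le 0.01 .
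\end{equation}
The {\it decrement} at $z$ is $\|\nabla\Phi(z)\|_{H^{-1}}$. We use the standard
fact \cite[Section 9.6.3]{bv04} that, if the decrement is at most $1/2$, then
\begin{equation}\label{decrement}
\Phi(z)-\min\Phi\le\|\nabla\Phi(z)\|_{H^{-1}}^2 .
\end{equation}
To {\it recenter} means to repeat $z\leftarrow z-\bar H^{-1}\nabla\Phi(z)$ for
$\lceil7L\rceil$ steps with $\bar H$ fixed, and then to update $\bar t$ so that
(\ref{approxT}) holds again.

\begin{lemma}\label{lem:recenter}
If the decrement is at most $1/50$, recentering keeps all slacks positive,
reduces the decrement to at most $\beta$, and changes $\log t$ by a vector of
norm at most $1$.
\end{lemma}
\begin{proof}
At the starting point $z^0$ we have $\|\nabla\Phi\|_{\bar H^{-1}}\le0.021$. On
the ellipsoid $\|z-z^0\|_{\bar H}\le0.03$, all ratios $t_i(z)/\bar t_i$ lie in
$[0.96,1.041]$, so $0.9\bar H\preceq\nabla^2\Phi(z)\preceq1.1\bar H$. A step
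inside this ellipsoid therefore divides $\|\nabla\Phi\|_{\bar H^{-1}}$ by at
least $10$. The total movement is at most $0.021/0.9<0.03$, so all steps stay
inside. The three claims follow.
\end{proof}

To {\it add a cut} with unit normal $a$ means to append the inequality
\begin{equation}\label{cut}
a^{\T}w\ge a^{\T}z-\tau,\qquad \tau=100\|a\|_{\bar H^{-1}},
\end{equation}
in the variable $w$, with $\tau_i=\bar t_i=\tau$, and then to recenter.

A cut is {\it loose} if $t_i(z)>2\tau_i$. The facets of the cube are never loose.
To {\it clean} the list means the following. While some loose cut satisfies
$t_i(z)>100\|a_i\|_{\bar H^{-1}}$, delete one such cut and recenter. Afterwards,
set $\tau_i=t_i(z)$ for all remaining loose cuts.

\subsection{The linear part and the search direction}

Let $v=\log(x\circ s)$. In each iteration we fix approximations with
\begin{equation}\label{approxX}
\|\log\bar x-\log x\|_\infty\le10^{-3},\qquad
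\|\bar v-v\|_\infty\le10^{-3}/\lambda .
\end{equation}
The centering direction is
$\sigma=-\sinh(\lambda\bar v)/\|\sinh(\lambda\bar v)\|$, with $\sigma=0$ if
$\bar v=0$. Let $\Pi$ be the orthogonal projection onto the null space of
$A\bar X$, and put
\begin{equation}\label{model}
B=\Pi\bar XP^{\T},\qquad S=B^{\T}B,\qquad q=B^{\T}\sigma,\qquad p=Px .
\end{equation}
During an iteration, the linear part is represented only by the $k$-dimensional
data $S,q,p$. For a step size $\delta>0$, define
\begin{equation}\label{energy}
G_\delta=S+\frac{4\delta}{\kappa}\bar H^{-1},\qquad
E=E(\delta)=\delta\|z-p\|_{G_\delta^{-1}} .
\end{equation}
The dual direction and the {\it target} are
\begin{equation}\label{direction}
\Delta y=G_\delta^{-1}\Big(\delta(z-p)-\frac E{10}q\Big),\qquad
w=z-\frac4\kappa\bar H^{-1}\Delta y .
\end{equation}
Thus the step size also determines the amount $E/10$ of centering. Step sizes are
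taken from the grid of the $O(L)$ numbers $2^{-i}\bar\delta\ge N^{-12}$,
$i=0,1,\ldots$. A grid point $\delta$ is {\it admissible} if
\begin{equation}\label{admissible}
E(\delta)\le r\qquad\mbox{and}\qquad E(\delta)^2\le10^{-3}\kappa\delta .
\end{equation}

\begin{algorithm}\label{alg:main}
{\bf (an infeasible interior-point algorithm with moving targets)}\\
Initial point: $x=s=\e$, $y=z=0$, $\nu=1$, and the $2k$ facets of the cube.
\begin{itemize}
\item[] Step 1: If $\nu\le\rho/3$, return $x$. Otherwise choose $\bar x,\bar v$
satisfying (\ref{approxX}), compute $S,q,p$, and set $y^\circ=y$ and
$\ell=\theta=0$.
\item[] Step 2: Clean the list of cuts.
\item[] Step 3: Take the largest admissible $\delta$, or report failure if there
is none. Compute $E$, $\Delta y$, and $w$.
\item[] Step 4: Call the oracle at $w$. If it returns a vector $a$, add a cut
with normal $a$ and go to Step 2.
\item[] Step 5: Set $y\leftarrow y+\Delta y$, $\ell\leftarrow\ell+E$,
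$\theta\leftarrow\theta+\delta$, and recenter. If $\ell<r$ and
$\theta<\bar\delta$, go to Step 2.
\item[] Step 6: Compute
\begin{equation}\label{update}
d=B(y-y^\circ)+\frac\ell{10}\Pi\sigma,\quad
x^+=x+\bar Xd,\quad
s^+=s+\bar X^{-1}\Big(\frac\ell{10}\sigma-d\Big).
\end{equation}
Set $(x,s,\nu)\leftarrow(x^+,s^+,(1-\theta)\nu)$ and go to Step 1.
\end{itemize}
\end{algorithm}

An execution of Step 5 is a {\it dual step}, and a pass from Step 1 to Step 6 is
an {\it iteration}. Throughout, $\ell\le2r=1/\lambda$ and
$\theta\le2\bar\delta\le1/2$. The next proposition shows that $\nu$ measures the
remaining infeasibility.

\begin{proposition}\label{prop:residual}
After every iteration, $Px=\nu P\e+(1-\nu)\bar w$, where $\bar w$ is a convex
combination of the targets of the dual steps made so far.
\end{proposition}
\begin{proof}
By (\ref{energy}) and (\ref{direction}),
$S\Delta y+\frac E{10}q=\delta(w-p)$. Also $P\bar XB=S$ and
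$P\bar X\Pi\sigma=q$. Summing over the dual steps $j$ of one iteration gives
\[
Px^+=p+S(y-y^\circ)+\frac\ell{10}q=(1-\theta)p+\sum_j\delta_jw^j,
\qquad \sum_j\delta_j=\theta .
\]
The claim follows by induction.
\end{proof}

In Algorithm~\ref{alg:main} all these targets lie in $K$. Hence $\bar w\in K$ and
$\|Px-\bar w\|_\infty\le3\nu$. Lemma~\ref{lem:central} below shows that
$x\in\cP$. A returned point therefore solves (\ref{FP}), whether or not (B3)
holds.

\section{Convergence analysis}\label{sec:convergence}

For use in Section~\ref{sec:implementation}, we analyze a slightly more general
process, called a {\it run}. After each Step 2, a run either adds any cut of the
form (\ref{cut}) that is valid for $K$, or executes Steps 3 and 5, even if
$w\notin K$. A run may also pass to Step 6 early, after any dual step. The
approximations $\bar t,\bar x,\bar v$ are arbitrary, subject to (\ref{approxT})
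and (\ref{approxX}).

Fix a point $u\in\cP$, to be chosen later, and define
\[
\Xi(s)=\sum_{i=1}^n(\log s_i-u_is_i),\qquad
\Psi=\kappa\min\Phi-y^{\T}Pu .
\]
The potential is the sum of these two quantities. The first four lemmas do not
use (B3). The decrement is zero initially, and the first two lemmas show
inductively that it is at most $\beta$ after every recentering.

\begin{lemma}\label{lem:dual}
In Step 3 we have $\|B\Delta y\|\le1.1E$ and $\|w-z\|_{\bar H}\le0.1$. A dual
step starts its recentering with decrement at most $1/50$, and it increases
$\Psi$ by at least
\[
\Delta y^{\T}(p-Pu)+\frac{E^2}{2\delta}-\delta .
\]
\end{lemma}
\begin{proof}
Since $G_\delta\succeq B^{\T}B$ and $\|\sigma\|\le1$, we have
$\|q\|_{G_\delta^{-1}}\le1$. Hence (\ref{direction}) gives
\begin{equation}\label{twoBounds}
\|\Delta y\|_{G_\delta}\le1.1E,\qquad \Delta y^{\T}(z-p)\ge0.9E^2/\delta .
\end{equation}
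In particular $\|B\Delta y\|\le1.1E$. Let $\mu=\|\Delta y\|_{H^{-1}}/\kappa$.
From $G_\delta\succeq(4\delta/\kappa)\bar H^{-1}$, (\ref{approxT}), and
(\ref{admissible}),
\[
\kappa\mu^2\le0.31E^2/\delta,\qquad \mu\le0.018 .
\]
Thus $\|w-z\|_{\bar H}\le0.1$, and the decrement of the new function $\Phi^+$ at
$z$ is at most $\beta+\mu\le1/50$. By (\ref{decrement}),
\[
\kappa\min\Phi^+\ge\kappa\min\Phi+\Delta y^{\T}z-\kappa(\beta+\mu)^2 .
\]
Finally,
$\kappa(\beta+\mu)^2\le1.25\kappa\mu^2+5\kappa\beta^2\le0.4E^2/\delta+\delta$,
because $\delta\ge N^{-12}$. Combining this with (\ref{twoBounds}) proves the
last claim.
\end{proof}

The bound $\|w-z\|_{\bar H}\le0.1$ shows that $w$ lies in the cube. It also gives
$a^{\T}w\ge a^{\T}z-0.1\|a\|_{\bar H^{-1}}$. Hence (\ref{cut}) is valid for $K$
whenever $a$ separates $w$ from $K$ as in (B2), and every execution of
Algorithm~\ref{alg:main} is a run.

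\begin{lemma}\label{lem:cuts}
Adding or deleting a cut starts its recentering with decrement at most $1/50$ and
increases $\Psi$ by at least $\kappa/4$. Resetting reference slacks does not
decrease $\Psi$.
\end{lemma}
\begin{proof}
Let $H$ be the Hessian before the operation. The added or deleted cut satisfies
$\|a_i\|_{H^{-1}}/t_i(z)\le0.0102$. Thus the gradient changes by at most $0.0102$
in the norm $\|\cdot\|_{H^{-1}}$, and the new Hessian is at least
$(1-0.0102^2)H$. The new decrement is therefore at most $1/50$.

An addition increases $\Phi(z)$ by $1/3$, and a deletion increases it by at least
$\log2-1/3$. By (\ref{decrement}), $\min\Phi$ increases by at least $1/4$ in both
cases. A reset adds a positive constant to $\Phi$.
\end{proof}

\begin{lemma}\label{lem:central}
All iterates satisfy $x\in\cP$, $x,s>0$, and $\|v\|_\infty\le10^{-3}$. Step 6
changes $\log x$ and $v$ by vectors of norm at most $1$, and
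\begin{equation}\label{XiChange}
\Xi(s^+)\ge\Xi(s)-(y-y^\circ)^{\T}(p-Pu)-\ell\sqrt n .
\end{equation}
\end{lemma}
\begin{proof}
We prove by induction that $\Gamma:=\sum_i\cosh(\lambda v_i)\le2n$. This holds
initially, and it implies $\|v\|_\infty\le\log(4n)/\lambda=10^{-3}$.

Let $\Delta x=x^+-x$, $\Delta s=s^+-s$, and $d'=\frac\ell{10}\sigma-d$.
Lemma~\ref{lem:dual} gives $\|d\|\le1.2\ell$ and $\|d'\|\le1.3\ell$. By
(\ref{approxX}) and the induction hypothesis,
\[
\|\Delta x/x-d\|\le0.0011\|d\|,\qquad \|\Delta s/s-d'\|\le0.0021\|d'\| .
\]
Since $\ell\le10^{-3}$, both $x^+$ and $s^+$ are positive. Also $A\bar Xd=0$, so
$x^+\in\cP$. Using $|\log(1+a)-a|\le a^2$ for $|a|\le1/2$, we find that the
change $\Delta v$ of $v$ satisfies
\[
\Big\|\Delta v-\frac\ell{10}\sigma\Big\|\le0.0041\ell+3.2\ell^2\le0.01\ell .
\]
In particular $\|\Delta v\|\le0.11\ell$, and the bounds on the changes of
$\log x$ and $v$ hold.

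Put $h=\sinh(\lambda v)$ and $h'=\cosh(\lambda v)$. By (\ref{approxX}),
$\|\sinh(\lambda\bar v)-h\|\le0.002\|h'\|$, so
$h^{\T}\sigma\le-\|h\|+0.004\|h'\|$. Moreover $\|h\|\ge\|h'\|-\sqrt n$ and
$\|h'\|\ge\Gamma/\sqrt n$. Since $\lambda\ell\le1$, Taylor's theorem gives
\begin{align*}
\Gamma^+-\Gamma&\le\lambda h^{\T}\Delta v+\lambda^2\|h'\|\|\Delta v\|^2\\
&\le\lambda\ell\,(-0.09\|h\|+0.0125\|h'\|)
\le\frac{\lambda\ell}{\sqrt n}(0.09n-0.07\Gamma).
\end{align*}
Therefore $\Gamma\le2n$ implies $\Gamma^+\le2n$.

It remains to prove (\ref{XiChange}). By (\ref{update}),
\[
\bar X\big(\Delta s+P^{\T}(y-y^\circ)\big)
=(I-\Pi)\Big(\bar XP^{\T}(y-y^\circ)+\frac\ell{10}\sigma\Big).
\]
Hence $\Delta s+P^{\T}(y-y^\circ)$ lies in the range of $A^{\T}$. As $A(x-u)=0$,
we get $\Delta s^{\T}(x-u)=-(y-y^\circ)^{\T}(p-Pu)$. Finally,
\[
\Xi(s^+)-\Xi(s)\ge\Delta s^{\T}(x-u)
-\|\Delta s/s\|\,\|\e-x\circ s\|-\|\Delta s/s\|^2 .
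\]
The two subtracted terms add up to at most $\ell\sqrt n$, because
$\|\Delta s/s\|\le1.31\ell$ and $\|\e-x\circ s\|\le0.0011\sqrt n$.
\end{proof}

The next lemma limits the length of the list. The argument follows \cite{av95}.

\begin{lemma}\label{lem:size}
If $m\le N^2$ and all $\tau_i\ge N^{-5}$, then $m\le10^6kL$.
\end{lemma}
\begin{proof}
Order the current cuts by their time of creation, with the facets of the cube
first. Let $Q_i=\sum_{j<i}a_ja_j^{\T}/\tau_j^2$. We claim that
\begin{equation}\label{leverage}
a_i^{\T}Q_i^{-1}a_i\ge2\cdot10^{-5}\tau_i^2\qquad(i>2k).
\end{equation}
Consider the last time at which $\tau_i$ was set, by an addition or by a reset.
At that time, after all simultaneous resets, every older cut had
$t_j(z)\le2\tau_j$. The matrix $\bar H$ then in use therefore satisfied
$\bar H\succeq Q_i/5$. Also $\tau_i\le100\|a_i\|_{\bar H^{-1}}$, so
(\ref{leverage}) held. Since then, older cuts have only been deleted or had their
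reference slacks increased. Thus $Q_i$ has only decreased, which proves the
claim.

We have $Q_{2k+1}=I/8$ and $Q_{m+1}\preceq N^{12}I$. The matrix determinant lemma
and (\ref{leverage}) give $(1+2\cdot10^{-5})^{m-2k}\le(8N^{12})^k$. Taking
logarithms proves the result.
\end{proof}

We now combine the lemmas. The terms involving $p-Pu$ cancel, and this
cancellation lets one potential control both parts of the algorithm.

\begin{proposition}\label{prop:potential}
Assume (B1)--(B3). No run fails in Step 3, and $m\le10^6kL$ throughout. At any
time, let $T$ be the number of additions and deletions of cuts so far, and let
$j$ range over the dual steps so far. Then
\begin{equation}\label{totals}
\sum_j\delta_j\le2L,\qquad \sum_j\frac{E_j^2}{\delta_j}=O(nL^2),\qquad
T=O(kL^2).
\end{equation}
\end{proposition}
\begin{proof}
An iteration is started only when $\nu>\rho/3$, and it multiplies $\nu$ by
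$1-\theta\le\exp(-\theta)$. Hence $\sum_j\delta_j\le\log(3/\rho)+1/2\le2L$.

Choose $x^c\in\cP$ such that $Px^c$ is the center of the ball in (B3), and put
$u=(1-\frac1{4N})x^c+\frac1{4N}\e$. Then $\|Pu-Px^c\|\le\rho/2$. Every cut is
valid on the ball, so
\begin{equation}\label{comparator}
u\ge\frac{\e}{4N},\qquad t_i(Pu)\ge\frac1{2N}.
\end{equation}
The facets of the cube give $H\succeq I/2$, so a new cut has slack at most $150$.
Since $z$ stays in the cube, we always have $\tau_i\le150+4\sqrt k\le N$.

{\it Lower bound on the potential.} Consider the initial moment or a moment just
after a recentering. Let $W=\Psi+\Xi(s^+)$, where $s^+$ is the vector that
(\ref{update}) would produce at this moment. Initially $W\ge-n$. Sum the
estimates of Lemmas~\ref{lem:dual}, \ref{lem:cuts}, and \ref{lem:central}, and
use $E_j\sqrt n\le E_j^2/(4\delta_j)+n\delta_j$. This gives
\begin{equation}\label{lower}
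W\ge\frac14\sum_j\frac{E_j^2}{\delta_j}+\frac{\kappa T}4-5nL .
\end{equation}

{\it Upper bound on the potential.} Let $\chi_i=t_i(Pu)/t_i(z)$. We have
$y/\kappa=\nabla\Phi(z)+\sum_ia_i/t_i(z)$ and
$\|z-Pu\|_H\le\sum_i(1+\chi_i)$. The decrement is at most $\beta$, so
\begin{align*}
\frac\Psi\kappa&\le\Phi(z)-\frac{y^{\T}Pu}\kappa\\
&\le\sum_{i=1}^m\Big(1-\chi_i+\beta(1+\chi_i)+\frac13
+\log\frac{\tau_i}{t_i(Pu)}+\log\chi_i\Big)
\le3mL-\frac12\sum_{i=1}^m\chi_i .
\end{align*}
The last inequality uses $\tau_i/t_i(Pu)\le2N^2$ and $\log\chi\le0.4\chi$. In the
same way, (\ref{comparator}) gives $\Xi(s^+)\le2nL-\frac12u^{\T}s^+$. Together
with (\ref{lower}), we obtain
\begin{equation}\label{master}
\frac14\sum_j\frac{E_j^2}{\delta_j}+\frac{\kappa T}4
+\frac\kappa2\sum_{i=1}^m\chi_i+\frac12u^{\T}s^+\le3\kappa mL+7nL .
\end{equation}

{\it The size of the list.} We show by induction over these moments that
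$m\le10^6kL$ and $t_i(z)\ge N^{-4}$. Both hold initially. Suppose that they held
at all earlier moments. Every cut was then created with $\bar H\preceq2N^{10}I$,
and reference slacks never decrease, so all $\tau_i\ge N^{-5}$. Also
$m\le10^6kL+1\le N^2$. Lemma~\ref{lem:size} gives $m\le10^6kL$.

The right-hand side of (\ref{master}) is therefore $O(nL^2)$. It follows that
$\chi_i=O(kL^2)\le N^2$, and (\ref{comparator}) gives $t_i(z)\ge N^{-4}$. This
closes the induction and proves (\ref{totals}).

{\it Existence of a step size.} By (\ref{master}) and (\ref{comparator}), all
iterates satisfy $s_i\le N^3/2$, and hence $\bar x_i\ge N^{-3}$. For a unit
vector $a\in\R^k$, (B3) provides $x',x''\in\cP$ with $P(x'-x'')=2\rho a$. The
vector $\bar X^{-1}(x'-x'')$ is fixed by $\Pi$ and has norm at most $2nN^3$. Thus
\[
2\rho=(Ba)^{\T}\bar X^{-1}(x'-x'')\le2nN^3\|Ba\| .
\]
So $S\succeq N^{-8}I$. As $\|z-p\|\le3\sqrt k\le N$, we get
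$E(\delta)\le N^5\delta$. The smallest grid point is less than $2N^{-12}$, so it
satisfies (\ref{admissible}).
\end{proof}

\begin{theorem}\label{thm:iterations}
Assume (B1)--(B3). Every run adds and deletes $O(kL^2)$ cuts and makes
$O(\sqrt nL^{5/2}+kL^2)$ dual steps. Algorithm~\ref{alg:main} solves (\ref{FP})
in $O(\sqrt nL^{5/2})$ iterations.
\end{theorem}
\begin{proof}
By (\ref{totals}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{length}
\sum_jE_j\le\Big(\sum_j\frac{E_j^2}{\delta_j}\Big)^{1/2}
\Big(\sum_j\delta_j\Big)^{1/2}=O(\sqrt nL^{3/2}).
\end{equation}
There are $O(\sqrt nL)$ dual steps with $\delta=\bar\delta$. In every other dual
step, $2\delta$ is not admissible. Since $G_{2\delta}\succeq G_\delta$, we have
$E(2\delta)\le2E(\delta)$. Such a step therefore has $E>r/2$ or
$E^2/\delta>\kappa/2000$. By (\ref{length}) and (\ref{totals}), these cases occur
$O(\sqrt nL^{5/2})$ and $O(kL^2)$ times, respectively.

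Thus Algorithm~\ref{alg:main} terminates, and it does not fail. Each of its
iterations ends with $\ell\ge r$ or $\theta\ge\bar\delta$. The number of
iterations is therefore at most
$\sum_jE_j/r+2L/\bar\delta=O(\sqrt nL^{5/2})$.
\end{proof}

\section{Implementation and total cost}\label{sec:implementation}

A direct implementation factors $A\bar X^2A^{\T}$ once per iteration. In this
section we choose the approximations so that most of this work can be reused. We
then reduce the number of oracle calls to $\tO(k)$.

\subsection{Delayed updates}

For an integer $j\ge1$, let $l(j)$ be the largest $l$ such that $2^l$ divides
$j$. We include a proof of the following known schedule \cite{lv21}.

\begin{lemma}\label{lem:lazy}
Let $J\ge2$ and $\eta>0$. Suppose that vectors $v^0,\ldots,v^J$ with
$\|v^j-v^{j-1}\|\le1$ are revealed one at a time. One can maintain $\bar v^j$
with $\|\bar v^j-v^j\|_\infty\le\eta$ by changing
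$O(4^{l(j)}\eta^{-2}\log^2J)$ entries at time $j$. This takes $O(\log J)$
operations per coordinate and step.
\end{lemma}
\begin{proof}
Let $\bar v^0=v^0$ and $\eta'=\eta/(2\log_2J+2)$. At time $j$, set
$\bar v_i^j=v_i^j$ if $|v_i^j-v_i^{j-2^l}|\ge\eta'$ for some $l\le l(j)$, and
leave the entry unchanged otherwise. Level $l$ selects at most $4^l/\eta'^2$
entries. The time since the last update of an entry splits into at most
$2\log_2J+2$ dyadic intervals, and the entry moved by less than $\eta'$ on each.
\end{proof}

\begin{lemma}\label{lem:large}
Consider $\tO(\sqrt n)$ successive pairs $(x,s)$ along which $\log x$ and $v$
change by at most $1$ in norm. One can choose $\bar x,\bar v$, compute $S,q,p$,
and evaluate (\ref{update}) once for each pair, with $\tO(n^\omega+k^3)$
operations in total. With $\tO(n^{0.35})$ exceptions, the change of $S$ between
consecutive pairs is obtained in factored form with rank $\tO(n^{0.3})$.
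\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lazy} to $\log x$ and to $v$. Put $M=\bar X\Pi\bar X$ and
$h=\bar X^{-1}\sinh(\lambda\bar v)$. Then $\bar X^{-1}\sigma$ is a known multiple
of $h$, and
\[
S=PMP^{\T},\qquad q=PM\bar X^{-1}\sigma,\qquad
\bar Xd=MP^{\T}(y-y^\circ)+\frac\ell{10}M\bar X^{-1}\sigma .
\]
If the columns of $Z$ are a basis of the null space of $A$, then
$M=Z(Z^{\T}\bar X^{-2}Z)^{-1}Z^{\T}$. Let $M_0$ be an earlier value of $M$, and
suppose that $\bar X^{-2}$ has since changed by a diagonal block $D$ on an index
set ${\cal I}$. The Woodbury identity gives
\begin{equation}\label{woodbury}
M=M_0-(M_0)_{:,{\cal I}}\,\big(I+D(M_0)_{{\cal I},{\cal I}}\big)^{-1}D\,
(M_0)_{{\cal I},:}\,.
\end{equation}

Choose $l_*$ with $n^{0.3}\le4^{l_*}<4n^{0.3}$. Call time $j$ a {\it checkpoint}
if $j=0$ or $l(j)\ge l_*$. There are $\tO(n^{0.35})$ checkpoints. At each of them
we store $M_0$, $M_0P^{\T}$, $PM_0P^{\T}$, and $M_0h$.

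Between two checkpoints, $\bar x$ and $h$ change in
$\sum_{l<l_*}2^{l_*-l}\,\tO(4^l)=\tO(n^{0.3})$ entries. By (\ref{woodbury}), all
required vectors cost $\tO(n^{1.3}+nk)$ per pair. The same bound covers the
factors of $S-PM_0P^{\T}$, which has rank $\tO(n^{0.3})$. Multiplying these
factors in square blocks costs $\tO(k^2n^{0.15}+n)$, because $\omega\le2.5$. The
total is
\[
\tO(n^{1.8}+n^{1.5}k+n^{0.65}k^2)\le\tO(n^{2.25}+k^3).
\]

For the checkpoints, let $\omega(a)$ be the exponent of multiplying an
$n\times n^a$ matrix by an $n^a\times n$ matrix. This function is convex
\cite{lr83}, and $\omega(0.3)=2$ \cite{legall12}. For $a\in[0.3,1]$ it follows
that
\[
\omega(a)+(1-a)/2\le\max\{2.35,\omega(1)\}<\omega .
\]
Applying (\ref{woodbury}) to all stored matrices therefore costs
$O(n^{\omega-1/2}\sqrt i)$ when $|{\cal I}|\le i$ and $n^{0.3}\le i\le n$. A
checkpoint with $l(j)=l$ has $|{\cal I}|=\tO(4^l)$, so it costs
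$\tO(n^{\omega-1/2}2^l)$. There are $\tO(\sqrt n/2^l)$ such checkpoints. Summing
over $l$ gives $\tO(n^\omega)$. This also covers the initial computation and the
products $M_0h$.
\end{proof}

\begin{proposition}\label{prop:largeK}
Assume (B1)--(B3) and $k\ge\sqrt n$. Then Algorithm~\ref{alg:main} can be
executed with $\tO(k)$ oracle calls and $\tO(n^\omega+k^3)$ operations.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:iterations}, there are $\tO(k)$ oracle calls and
recenterings. Lemmas~\ref{lem:central} and \ref{lem:large} cover Steps 1 and 6.

For the other steps, we maintain $\bar H^{-1}$, the numbers
$a_i^{\T}\bar H^{-1}a_i$, and $G_\delta^{-1}$ for every grid point $\delta$. Given
these, a recentering or an execution of Step 3 costs $\tO(k^2)$, since
$m=\tO(k)$. Suppose that $\bar H$ or $S$ undergoes a change of rank $i=\tO(k)$,
given in factored form. By the Woodbury identity and multiplication in square
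blocks, all maintained quantities can be updated with
$\tO(k^2i^{\omega-2})\le\tO(k^2\sqrt i)$ operations.

Give each cut that is ever created its own coordinate of $\log t$, held constant
before its creation and after its deletion. By Lemma~\ref{lem:recenter},
Lemma~\ref{lem:lazy} applies to this vector, with time measured in recenterings.
The $j$th recentering, together with any addition or deletion, changes $\bar H$
by rank $\tO(4^{l(j)})$. These updates cost
$\sum_j\tO(k^22^{l(j)})=\tO(k^3)$.

The low-rank changes of $S$ cost $\tO(\sqrt n\,k^2n^{0.15})$ in total. At the
exceptional iterations of Lemma~\ref{lem:large}, we invert the matrices
$G_\delta$ afresh, at total cost $\tO(n^{0.35}k^\omega)$. By Young's inequality,
both amounts are at most $\tO(n^{2.1}+k^3)$.
\end{proof}

\subsection{Saving oracle calls}

When $k<\sqrt n$, testing every target would use too many oracle calls. By
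Proposition~\ref{prop:residual}, only the average
$\bar w=(Px-\nu P\e)/(1-\nu)$ has to lie in $K$. We test this average
occasionally and go back when the test fails. Call a state {\it verified} if
$\nu=1$ or $\bar w\in K$.

\begin{algorithm}\label{alg:sparse}
{\bf (delayed oracle calls)}\\
Start from the initial point of Algorithm~\ref{alg:main}.
\begin{itemize}
\item[] Step A: Perform a block of $\lceil\sqrt n/k\rceil$ iterations, ending the
block early if $\nu\le\rho/3$. Each iteration executes Steps 1, 2, 3, 5, and 6
once, without an oracle call. Store all intermediate states.
\item[] Step B: Call the oracle at the last average $\bar w$. If $\bar w\in K$,
return $x$ when $\nu\le\rho/3$, and go to Step A when $\nu>\rho/3$.
\item[] Step C: Otherwise, find by bisection an iteration $j$ of the block that
starts in a verified state and ends with an average $\bar w^j\notin K$. Let $a$
be the answer of the oracle at $\bar w^j$. Restore the state just after Step 2 of
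iteration $j$, add a cut with normal $a$, and go to Step A.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:smallK}
Assume (B1)--(B3) and $k<\sqrt n$. Then Algorithm~\ref{alg:sparse} solves
(\ref{FP}) with $\tO(k)$ oracle calls and $\tO(n^\omega)$ operations. It performs
$\tO(\sqrt n)$ iterations, including the discarded ones.
\end{proposition}
\begin{proof}
Every block starts in a verified state, so the bisection is well defined. We
first show that the new cut is valid. Let $w^j$ be the target of iteration $j$.
If this iteration starts with $\nu=1$, then $\bar w^j=w^j$. Otherwise
$\bar w^j=(1-\gamma)\bar w^{j-1}+\gamma w^j$ with $0<\gamma<1$ and
$\bar w^{j-1}\in K$. In that case $a^{\T}\bar w^{j-1}\ge a^{\T}\bar w^j$, which
forces $a^{\T}w^j\le a^{\T}\bar w^j$. In both cases $a^{\T}w'\ge a^{\T}w^j$ for
all $w'\in K$. The cut is therefore valid, as noted after Lemma~\ref{lem:dual}.

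Consequently, the operations that have not been discarded always form a run. A
cut added in Step C precedes all later blocks, so its addition is never
discarded. By Theorem~\ref{thm:iterations}, Step C is executed $\tO(k)$ times.
The same theorem allows $\tO(\sqrt n)$ surviving dual steps, so $\tO(k)$ blocks
pass the test in Step B. Each block uses $O(L)$ oracle calls. This gives $\tO(k)$
calls and $\tO(\sqrt n)$ iterations in all. The returned state is verified, so it
solves (\ref{FP}).

To restore a state, we pass the stored pairs $(x,s)$ to the procedure of
Lemma~\ref{lem:large} in reverse order. This at most doubles the length of its
input. The restored pair may receive different approximations $\bar x,\bar v$.
That is allowed, because the interrupted iteration retains no dual step.

For the nonlinear part we take $\bar t=t$ and recompute all matrices when needed,
at cost $\tO(k^\omega)$ each time. A block contains $\tO(k)$ deletions, so there
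are $\tO(k^2+\sqrt n)\le\tO(n)$ recenterings in all. Their total cost is
$\tO(nk^\omega)\le\tO(n^\omega)$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:feasibility}
Under (B1) and (B2), problem (\ref{FP}) has a deterministic solver that uses
$\tO(\sqrt n)$ iterations, $\tO(k)$ oracle calls, and $\tO(n^\omega+k^3)$ further
arithmetic operations. It returns a solution whenever (B3) holds.
\end{theorem}
\begin{proof}
Use Algorithm~\ref{alg:main} if $k\ge\sqrt n$, and Algorithm~\ref{alg:sparse}
otherwise. Report failure as soon as one of the bounds in
Theorem~\ref{thm:iterations} or in the applicable proposition is exceeded. This
cannot happen under (B3). Any returned point is a solution, by
Proposition~\ref{prop:residual} and Lemma~\ref{lem:central}, neither of which
uses (B3).
\end{proof}

\begin{theorem}\label{thm:main}
Under (A1) and (A2), a deterministic infeasible interior-point algorithm computes
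an $\epsilon$-solution of (\ref{CP}) with $\tO(\sqrt n)$ iterations, $\tO(k)$
evaluations of $f$ and $g$, and $\tO(n^\omega+k^3)$ further real arithmetic
operations. Here $\tO$ hides a fixed power of $\log(n\Lambda/\epsilon)$. In
particular, the arithmetic cost is $\tO(n^{2.372})$ whenever $k\le n^{0.79}$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:reduction} with Theorem~\ref{thm:feasibility}.
\end{proof}

\begin{remark}
The iteration bound does not depend on $k$. With $F=I$, it covers an arbitrary
convex Lipschitz objective and arbitrary convex Lipschitz constraints in all
variables. In that case an iteration may add many cuts, and the total cost
$\tO(n^3)$ agrees with that of \cite{lsw15,jlsw20} up to logarithmic factors.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have shown that, given a bound on an optimal solution, convex Lipschitz terms
in $k$ variables can be added to a linear program for $\tO(k)$ subgradients and
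$\tO(k^3)$ extra operations. The iteration bound $\tO(\sqrt n)$ and the cost
$\tO(n^\omega)$ of the linear part are preserved. The result is a worst-case
bound in real arithmetic. Its constants are large, its power of
$\log(1/\epsilon)$ is higher than in \cite{cls21,jlsw20}, and we have not studied
bit complexity or numerical performance. A natural next question concerns many
nonlinear blocks of sizes $k_1,k_2,\ldots$. Theorem~\ref{thm:main} treats them as
one block, and we do not know whether $(\sum_ik_i)^3$ can be replaced by
$\sum_ik_i^3$.

\begin{thebibliography}{99}

\bibitem{alman25} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and
R. Zhou, More asymmetry yields faster matrix multiplication, SODA, 2025.

\bibitem{av95} D. S. Atkinson and P. M. Vaidya, A cutting plane algorithm for
convex programming that uses analytic centers, Math. Program. 69 (1995), 1--43.

\bibitem{bv04} S. Boyd and L. Vandenberghe, Convex Optimization, Cambridge
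University Press, 2004.

\bibitem{brand20} J. van den Brand, A deterministic linear program solver in
current matrix multiplication time, SODA, 2020.

\bibitem{cls21} M. B. Cohen, Y. T. Lee, and Z. Song, Solving linear programs in
the current matrix multiplication time, J. ACM 68 (2021).

\bibitem{dong22} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye,
Decomposable non-smooth convex optimization with nearly-linear gradient oracle
complexity, NeurIPS, 2022.

\bibitem{gm23} K. Gatmiry and Z. Mhammedi, Projection-free online convex
optimization via efficient Newton iterations, arXiv:2306.11121, 2023.

\bibitem{geoffrion72} A. M. Geoffrion, Generalized Benders decomposition,
J. Optim. Theory Appl. 10 (1972), 237--260.

\bibitem{gondzio98} J. Gondzio, Warm start of the primal-dual method applied in
the cutting-plane scheme, Math. Program. 83 (1998), 125--143.

\bibitem{hh26} F. Hamad and O. Hinder, An adaptive interior-point method with
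backtracking line search for convex constrained optimization, arXiv:2607.12318,
2026.

\bibitem{jlsw20} H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong, An improved
cutting plane method for convex optimization, convex-concave games, and its
applications, STOC, 2020.

\bibitem{kmm93} M. Kojima, N. Megiddo, and S. Mizuno, A primal-dual
infeasible-interior-point algorithm for linear programming, Math. Program. 61
(1993), 263--280.

\bibitem{kz93} K. O. Kortanek and J. Zhu, A polynomial barrier algorithm for
linearly constrained convex programming problems, Math. Oper. Res. 18 (1993),
116--127.

\bibitem{legall12} F. Le Gall, Faster algorithms for rectangular matrix
multiplication, FOCS, 2012.

\bibitem{lsw15} Y. T. Lee, A. Sidford, and S. C. Wong, A faster cutting plane
method and its implications for combinatorial and convex optimization, FOCS,
2015.

\bibitem{lsz19} Y. T. Lee, Z. Song, and Q. Zhang, Solving empirical risk
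minimization in the current matrix multiplication time, COLT, 2019.

\bibitem{lv21} Y. T. Lee and S. S. Vempala, Tutorial on the robust interior point
method, arXiv:2108.04734, 2021.

\bibitem{lr83} G. Lotti and F. Romani, On the asymptotic complexity of
rectangular matrix multiplication, Theoret. Comput. Sci. 23 (1983), 171--185.

\bibitem{mt92} J. E. Mitchell and M. J. Todd, Solving combinatorial optimization
problems using Karmarkar's algorithm, Math. Program. 56 (1992), 245--284.

\bibitem{ny83} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{nn94} Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial
Algorithms in Convex Programming, SIAM, 1994.

\bibitem{rock76} R. T. Rockafellar, Augmented Lagrangians and applications of the
proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976),
97--116.

\bibitem{truly26} Solving linear programs in truly matrix multiplication time,
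arXiv:2612.24403, 2026.

\bibitem{yang22} Y. Yang, A polynomial time infeasible interior-point arc-search
algorithm for convex optimization, arXiv preprint, January 2022.

\end{thebibliography}

\end{document}
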